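\documentclass[reqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Ew}{\mathsf E_w}
\newcommand{\X}{\mathcal X}
\DeclareMathOperator{\Ix}{IndexSet}
\DeclareMathOperator{\Fix}{Fix}

\begin{document}

\title[String-Averaging with Sampled Sets]{String-Averaging Algorithms for Convex Feasibility with Infinitely Many Sampled Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A string-averaging algorithm for infinitely many closed convex subsets of $\R^n$ with a common point can diverge even if it gives every set infinite total weight. We study the case where the sets are sampled at random and the strings and weights are prescribed without looking at them. Suppose the sets form a stationary sequence that is mixing of all orders (for example, an i.i.d.\ sequence), and that some point almost surely lies in all of them. We prove that, for \emph{every} prescribed choice of strings and weights, the iterates almost surely converge, from every seed and under all summable perturbations. The limit lies in all the sets provided that, for each finite set of indices, the strings that leave that set have infinite total weight. If no finite subcollection has the same intersection as the whole collection, this condition is also necessary for solving the problem from every seed. The theorem fails for weakly mixing sequences, and for strings that depend on the sets. For independent sets that need not be identically distributed, we characterize the distributions for which the same condition suffices. For independent affine subspaces that are linearly regular in mean square, we bound the rate of convergence independently of the dimension.
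\end{abstract}

\maketitle

\section{Introduction}

In a \emph{convex feasibility problem} one seeks a common point of given closed convex sets. \emph{String-averaging} algorithms \cite{CEH01} do this by applying several finite sequences of projections to the current point and averaging the results. Kong, Pajoohesh, and Herman \cite{KPH18} asked how the strings and weights should be chosen when there are countably many sets in $\R^n$.

For finitely many sets it is enough that the algorithm be \emph{fair}, meaning that each set receives infinite total weight; see \cite{AhCe89,EKN92} for the block-iterative and sequential cases and \cite{KPH18} for general strings. It is proved in \cite{KPH18} that fairness remains sufficient for infinitely many sets if their intersection has interior points, or if the union of every subcollection is closed. In general it is not sufficient. Projections on slowly turning rays can carry a point around their common origin forever \cite{Comb97,KPH18}. Results that make no geometric assumption therefore restrict the timing of the projections. The Second Convergence Theorem of \cite{KPH18} constrains the lengths of the strings and the positions of the indices in them. The recent results of Barshad and Censor \cite{BaCe26}, which allow more general operators in Hilbert space, require each index to recur with bounded gaps.

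The applications that motivate \cite{KPH18} have a feature that none of these results uses: the sets come from an unending supply of random measurements. Random sets are the subject of the literature on stochastic feasibility, which goes back to \cite{BuFl95}. Almost sure convergence is known when each step draws new sets independently of the past. See Nedi\'c \cite{Nedi10} for projections, Hermer, Luke, and Sturm \cite[Thm.~3.6]{HLS18} for paracontractions, and Combettes and Madariaga \cite{CoMa25} for block iterations in Hilbert space. A general string-averaging algorithm, however, returns to old measurements. It may also let a measurement affect the iterate long before that measurement has received appreciable weight. There need then be no step of substantial weight at which the set is independent of the point being projected.

This paper answers the question of \cite{KPH18} for sampled sets and prescribed strings and weights. The answer is a single condition, much weaker than fairness, in which the lengths, order, and timing of the strings play no part.

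\subsection{Notation and Definitions}

We follow the terminology of \cite{KPH18} where possible. An \emph{index} is a positive integer, and an \emph{index vector} is a finite sequence $\iota=(\iota_1,\dots,\iota_m)$ of indices, with repetitions allowed. Its set of entries is $\Ix(\iota)$. Given operators $P_1,P_2,\dots$ on $\R^n$, we put $P[\iota]=P_{\iota_m}\circ\dots\circ P_{\iota_1}$. We allow the empty index vector, for which $P[\iota]$ is the identity, so under-relaxation is included.

The main case is that in which $P_i$ is the projection on a closed convex set $C_i$. Our first theorem allows more. Fix $\rho\in(0,1]$, and let $\mathcal P$ be the class of continuous maps $P:\R^n\to\R^n$ such that
\begin{equation}\label{sqne}
\|P(x)-z\|^2\le\|x-z\|^2-\rho\|P(x)-x\|^2\qquad\text{for all $x\in\R^n$ and $z\in\Fix P$,}
\end{equation}
where $\Fix P$ is the set of fixed points. This class contains all firmly nonexpansive maps, and in particular all projections. We always assume $P_i\in\mathcal P$ and write $C_i=\Fix P_i$. Euclidean distance is denoted by $d$, and $B(x,r)$ is a closed ball.

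A \emph{weight function} is a finitely supported probability distribution on the index vectors. A \emph{schedule} is a sequence $\sigma=(w^0,w^1,\dots)$ of weight functions; it is infinite unless we call it finite. An \emph{orbit} of $\sigma$ is a sequence such that
\begin{equation}\label{alg}
x^{k+1}=T_k(x^k)+v^k,\qquad T_k=\sum_\iota w^k(\iota)P[\iota],\qquad\sum_k\|v^k\|<\infty.
\end{equation}
The point $x^0$ is its \emph{seed}. The orbit is \emph{exact} if all the perturbations $v^k$ are zero.

The \emph{total weight} of an index $i$ is $W_i=\sum_k\sum_{\iota:\,i\in\Ix(\iota)}w^k(\iota)$, and $\sigma$ is \emph{fair} if every $W_i$ is infinite. For a finite set $F$ of indices, let
\[
u_k(F)=\sum_{\iota:\,\Ix(\iota)\not\subseteq F}w^k(\iota).
\]
We define the \emph{breadth} of a finite or infinite schedule by
\begin{equation}\label{breadth}
N(\sigma)=\inf_{F\text{ finite}}\Bigl(|F|+\sum_k u_k(F)\Bigr).
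\end{equation}
Thus $N(\sigma)=\infty$ just if, for every finite $F$, the strings that leave $F$ have infinite total weight. Every fair schedule has infinite breadth.

Let $\X$ be the separable, completely metrizable space of continuous maps $\R^n\to\R^n$, with the topology of uniform convergence on compact sets. A \emph{random operator} is a random element of $\X$. A nonempty closed convex set is \emph{random} if its projection is a random operator. We use $\PP$ and $\E$ for the law of $(P_i)_{i\ge1}$. The sequence is \emph{stationary} if $\PP$ is invariant under the shift $\tau$. It is then \emph{mixing of all orders} if, for every $r$ and all events $E_0,\dots,E_r$,
\begin{equation}\label{mix}
\PP(E_0\cap\tau^{-n_1}E_1\cap\dots\cap\tau^{-n_r}E_r)\longrightarrow\PP(E_0)\PP(E_1)\cdots\PP(E_r)
\end{equation}
as $n_1,\,n_2-n_1,\dots,n_r-n_{r-1}\to\infty$. Standard examples are i.i.d.\ sequences, their images under measurable time-invariant filters, and stationary sequences that are strongly mixing in Rosenblatt's sense. The last class includes stationary aperiodic Harris recurrent Markov chains.

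Schedules are nonrandom. A random schedule that is independent of the operators is covered by conditioning on it.

\subsection{Outline of the Main Results}

The First Convergence Theorem is our main result. It assumes that $(P_i)$ is stationary and mixing of all orders, and that some point almost surely belongs to every $C_i$. For any schedule, it says that almost surely all orbits converge, with limits in each $C_j$ for which $W_j=\infty$. This is the conclusion obtained in \cite{KPH18} under geometric hypotheses. If $N(\sigma)=\infty$, the limits lie in \emph{all} the sets, including those the algorithm never uses. If $N(\sigma)<\infty$, some seed fails unless finitely many of the sets already determine the intersection. The exceptional null set does not depend on the seed or the perturbations. These may therefore be computed from the data, as they are in superiorization.

The proof has two main ideas. We first trace an orbit along one randomly chosen string per iteration, so that the averaging steps become a convergent random series. We then examine stretches of this thread that involve a fixed number of operators. No estimate that depends only on that number is available, since two convex sets can move a point far with almost no loss of norm (sec.~\ref{sec:gadget}). A Baire category argument produces tuples of operators near which such motion is impossible, and mixing forces the thread to keep meeting them.

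The Second Convergence Theorem concerns projections on independent sets that contain a given nonempty closed convex set $C$. Their distributions may differ. It says that all schedules of infinite breadth converge to $C$ if and only if $\liminf_i\E\,d(x,C_i)>0$ for every $x\notin C$. In that case the breadth needed for a given accuracy does not depend on the schedule.

The Third Convergence Theorem concerns independent affine subspaces that contain an affine subspace $C$ and satisfy $\E\,d(x,C_i)^2\ge\kappa\,d(x,C)^2$. A finite schedule of breadth $N$ then multiplies the mean square error by at most $e^{-\kappa N/2}$.

\section{First Convergence Theorem}

\begin{theorem}[First Convergence Theorem]\label{first}
Let $(P_i)_{i\ge1}$ be a stationary sequence of random operators in $\mathcal P$ that is mixing of all orders. Suppose $C=\{x\mid\PP(x\in C_1)=1\}$ is nonempty, and let $\sigma$ be any schedule. Then, with probability one, $\bigcap_iC_i=C$ and all of the following hold:
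\begin{enumerate}
\item Every orbit converges, and its limit lies in each $C_j$ for which $W_j=\infty$.
\item If $N(\sigma)=\infty$, the limit of every orbit lies in $C$.
\item If $N(\sigma)<\infty$, there is a finite set $F$, depending only on $\sigma$, such that no exact orbit with seed in $\bigl(\bigcap_{i\in F}C_i\bigr)\setminus C$ has its limit in $C$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{iff}
Suppose in addition that, almost surely, no finite subcollection of the $C_i$ has intersection $C$. Then the algorithm almost surely converges to a point of $C$ from every seed if and only if $N(\sigma)=\infty$.\qed
\end{corollary}

The theorem is proved in secs.~\ref{sec:prelim} and \ref{sec:proof}.

\subsection{Examples}

\subsubsection*{Example 1}
Let $x^{k+1}=P[\iota^k](x^k)$. The breadth is infinite just if infinitely many different indices are used. This covers a single pass through the data. It also covers sweeps through $C_1,\dots,C_{m_k}$, in any prescribed order and with any repetitions, however fast or slowly $m_k$ tends to infinity.

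\subsubsection*{Example 2}
Let $x^{k+1}=(1-\lambda_k)P_1(x^k)+\lambda_kP[\iota^k](x^k)$, where $\lambda_k\in[0,1]$ and $\iota^k$ contains the index $k+2$. The breadth is infinite just if $\sum_k\lambda_k=\infty$. It does not matter how many other indices the $\iota^k$ contain.

\subsubsection*{Example 3}
Let $b_i=a_i\cdot c+e_i$, where the $a_i$ are uniform on the unit sphere, the errors $e_i$ are uniform on $[-\delta,\delta]$, and all are independent. Let $C_i=\{x\mid|a_i\cdot x-b_i|\le\delta\}$. Then $C=\{c\}$, while every finite intersection almost surely contains a ball about $c$. So Corollary~\ref{iff} identifies exactly the schedules that recover $c$ from every seed.

\subsubsection*{Example 4}
The theorem has a consequence for tomography without discretization. Let $H$ be the $L^2$ space of the unit disk. Let $Q_\theta$ be the orthogonal projection that averages a function over each chord perpendicular to $(\cos\theta,\sin\theta)$. For an unknown image $f\in H$ and view angles $\theta_i$, the map $P_i(g)=g-Q_{\theta_i}(g-f)$ projects on the images that agree with the $i$th view of $f$.

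\begin{corollary}
Let $(\theta_i)$ be stationary and mixing of all orders, and suppose the law of $\theta_1$ modulo $\pi$ has infinite support. If $N(\sigma)=\infty$ then, almost surely, for every $f\in H$ every exact orbit converges to $f$ in norm.
\end{corollary}

\begin{proof}
Subtracting $f$, we may assume $f=0$. As in \cite{HaSo78}, we reduce to polynomials. The mean of $s^at^b$ over $|t|\le\sqrt{1-s^2}$ is a polynomial in $s$ of degree at most $a+b$. Hence each $Q_\theta$ preserves the space $H_m$ of polynomials of degree at most $m$.

If $g\in H_m$ and $Q_{\theta_1}g=0$ almost surely, then the Fourier transform of $g$ (extended by zero outside the disk) vanishes on infinitely many lines through the origin. So does each homogeneous term of its Taylor series, and therefore $g=0$. Theorem~\ref{first} now gives convergence to $0$ for all seeds in $\bigcup_mH_m$. These seeds are dense in $H$, and the operators are nonexpansive.
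\end{proof}

\subsection{Counterexamples}\label{sec:counter}

Both counterexamples adapt the rotating construction of \cite{Comb97,KPH18}. Let $C_i\subset\R^2$ be the line through the origin at angle $G_i$, where not all the lines coincide. Starting at $(1,0)$, project successively on $C_{\alpha_1},C_{\alpha_2},\dots$, where every index occurs infinitely often. Then
\[
\|x^k\|=|\cos G_{\alpha_1}|\prod_{t=1}^{k-1}|\cos(G_{\alpha_{t+1}}-G_{\alpha_t})|.
\]
Suppose that no factor vanishes and that
\begin{equation}\label{slow}
\textstyle\sum_t(G_{\alpha_{t+1}}-G_{\alpha_t})^2<\infty.
\end{equation}
Then $\|x^k\|$ has a positive limit. The orbit diverges, because a limit would lie on every line.

\subsubsection*{The schedule may not depend on the sets}
Let the $G_i$ be independent and uniform on $[0,\pi)$. They are almost surely dense. Any two indices can then be joined by a finite chain of indices along which the squared increments of $G$ have arbitrarily small sum. Join successive terms of $1,1,2,1,2,3,\dots$ by such chains, the $r$th with sum at most $2^{-r}$. This gives (\ref{slow}). So the null set in Theorem~\ref{first} must be allowed to depend on $\sigma$.

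\subsubsection*{Weak mixing is not enough}
The unit circle contains a Cantor set $\Gamma$ on which every continuous function of modulus one is a uniform limit of integer powers $z^k$ \cite[Thm.~5.2.2]{Rudi62}. Positive exponents suffice. Indeed, approximating constants close to $1$, and conjugating if necessary, gives $k_j\to+\infty$ with $z^{k_j}\to1$ uniformly on $\Gamma$.

Let $\nu$ be a nonatomic probability measure on $\Gamma$. Let $(G_i)$ be the centered stationary Gaussian sequence with $\E\,G_iG_j=\operatorname{Re}\int z^{i-j}\,d\nu$. Its spectral measure has no atoms, so it is weakly mixing \cite[Ch.~14]{CFS82}. Also
\[
\E(G_i-G_j)^2=\textstyle\int|z^i-z^j|^2\,d\nu.
\]
Write $z=\exp(\sqrt{-1}\,\phi(z))$ with $\phi$ real and continuous on $\Gamma$. Given indices $i,j$ and an integer $M$, choose indices $k_0=i,k_1,\dots,k_M=j$ such that $z^{k_t}$ is uniformly within $1/M$ of $\exp\bigl(\sqrt{-1}\,(i+t(j-i)/M)\phi\bigr)$. The squared increments of $G$ along this chain have expected sum $O(1/M)$.

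Concatenating such chains as before gives a \emph{nonrandom} fair schedule for which (\ref{slow}) holds almost surely. Each increment is zero or has a continuous law, so almost surely no cosine vanishes. The orbit therefore diverges almost surely.

\subsection{Preliminary Results}\label{sec:prelim}

In this subsection the operators $P_i\in\mathcal P$ are not random, and $C=\bigcap_iC_i$ is nonempty. By (\ref{sqne}) and convexity of the norm, every orbit satisfies
\begin{equation}\label{fejer}
\|x^l-c\|\le\|x^k-c\|+\textstyle\sum_{j\ge k}\|v^j\|\qquad\text{for $l\ge k$ and $c\in C$.}
\end{equation}

We introduce an auxiliary source of randomness. Choose independent index vectors $\iota^0,\iota^1,\dots$, where $\iota^k$ has distribution $w^k$, and write $\Ew$ for expectation over this choice. Their concatenation $\alpha=(\alpha_1,\alpha_2,\dots)$ is the \emph{thread}. In forming the thread we replace an empty index vector by the single entry $0$, and we let $P_0$ be the identity and $C_0=\R^n$.

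\begin{lemma}\label{thread}
Let $(x^k)$ be an orbit, let $c\in C$, and let $R=\|x^0-c\|+\sum_k\|v^k\|$. For almost every choice of $(\iota^k)$ there exist a sequence $(y_t)_{t\ge0}$ in $B(c,R)$, having $(x^k)$ as a subsequence, and nonnegative numbers $\epsilon_s\to0$, such that:
\begin{enumerate}
\item $\|P_{\alpha_t}(y_{t-1})-y_{t-1}\|\to0$.
\item If $s<t$, $p\in B(c,R+1)$, and $p\in C_{\alpha_u}$ for $s<u\le t$, then $\|y_t-p\|^2\le\|y_s-p\|^2+\epsilon_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $c=0$. Let $\iota^k$ occupy the positions $t_k<t\le t_{k+1}$ of the thread. Put $y_{t_k}=x^k$, and put $y_t=P_{\alpha_t}(y_{t-1})$ for $t_k<t<t_{k+1}$. These points lie in $B(0,R)$ by (\ref{sqne}) and (\ref{fejer}).

Let $z^k=T_k(x^k)$ and $\xi^k=P[\iota^k](x^k)-z^k$. The points $x^k$ and $z^k$ do not depend on the thread, so the vectors $\xi^k$ are independent and have mean zero. In particular $\Ew\|P[\iota^k](x^k)\|^2=\|z^k\|^2+\Ew\|\xi^k\|^2$. Applying (\ref{sqne}) along $\iota^k$ gives
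\begin{align*}
\Ew\|\xi^k\|^2+\rho\,\Ew\!\!\sum_{t_k<t\le t_{k+1}}\!\!\|P_{\alpha_t}(y_{t-1})-y_{t-1}\|^2
&\le\|x^k\|^2-\|z^k\|^2\\
&\le\|x^k\|^2-\|x^{k+1}\|^2+2R\|v^k\|.
\end{align*}
The right side has bounded partial sums, and this proves statement 1. It also shows that the three series $\sum_k\|\xi^k\|^2$, $\sum_k\xi^k$, and $\sum_k\xi^k\cdot z^k$ converge almost surely. For the last two, the terms are independent and centered and have summable variances.

Let $\Delta_t(p)=\|y_t-p\|^2-\|P_{\alpha_t}(y_{t-1})-p\|^2$. This is zero unless $t=t_{k+1}$ for some $k$, and then
\[
\Delta_t(p)=2(v^k-\xi^k)\cdot(z^k-p)+\|v^k\|^2-\|\xi^k\|^2.
\]
So, almost surely, $\sum_t\Delta_t(p)$ converges uniformly for $p\in B(0,R+1)$. Let $\epsilon_s$ be the supremum of $|\sum_{s<u\le t}\Delta_u(p)|$ over such $p$ and all $t>s$. Then $\epsilon_s\to0$. If $p\in C_{\alpha_u}$, then $\|y_u-p\|^2\le\|y_{u-1}-p\|^2+\Delta_u(p)$. Summing over $u$ proves statement 2.
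\end{proof}

A \emph{$K$-window} is an interval of positions $(s,t]$, where $t=\infty$ is allowed, on which $\alpha$ takes exactly $K$ values $i_1<\dots<i_K$. Its \emph{tuple} is $(P_{i_1},\dots,P_{i_K})\in\X^K$. For $A=(A_1,\dots,A_K)\in\X^K$ and $J\subseteq\{1,\dots,K\}$, let $\Fix_JA=\bigcap_{j\in J}\Fix A_j$, with $\Fix_\emptyset A=\R^n$.

The next lemma extends to varying tuples the local argument that underlies the results for finitely many sets in \cite{AhCe89,EKN92,KPH18}. The entries of the limiting tuple need not belong to $\mathcal P$.

\begin{lemma}\label{trap}
Let $(y_t)$ be as in Lemma~\ref{thread}. Let $(s_m,t_m]$ be $K$-windows with tuples $A^m$, and suppose $s_m\to\infty$, $A^m\to A$, and $y_{s_m}\to q$. Let $J=\{j\mid A_j(q)=q\}$, and suppose
\begin{equation}\label{stable}
d(q,\Fix_JA^m)\to0.
\end{equation}
Then $J=\{1,\dots,K\}$ and $\sup_{s_m<t\le t_m}\|y_t-q\|\to0$.
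\end{lemma}

\begin{proof}
By continuity and locally uniform convergence, there exist $r,\eta>0$ such that, for large $m$,
\begin{equation}\label{kick}
\|A^m_j(y)-y\|>\eta\qquad\text{for $y\in B(q,r)$ and $j\notin J$.}
\end{equation}
Choose $p_m\in\Fix_JA^m$ with $p_m\to q$, and put
\[
\delta_m=\|p_m-q\|+\bigl(\|y_{s_m}-p_m\|^2+\epsilon_{s_m}\bigr)^{1/2}.
\]
Then $\delta_m\to0$. Take $m$ so large that (\ref{kick}) holds, $\delta_m\le\min(r,1)$, and $\|P_{\alpha_t}(y_{t-1})-y_{t-1}\|\le\eta$ for all $t>s_m$.

We claim that, at each position $t$ of the window, the entry of $A^m$ that is applied has its subscript in $J$, and $\|y_t-q\|\le\delta_m$. Suppose this holds at all earlier positions of the window. Then $\|y_{t-1}-q\|\le\delta_m$; for $t=s_m+1$ this follows from the definition of $\delta_m$. So (\ref{kick}) forces the subscript at position $t$ to lie in $J$. Hence $p_m\in C_{\alpha_u}$ for $s_m<u\le t$, and statement 2 of Lemma~\ref{thread} gives $\|y_t-q\|\le\delta_m$. This proves the claim by induction. Since every entry of $A^m$ is applied somewhere in the window, $J=\{1,\dots,K\}$.
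\end{proof}

Condition (\ref{stable}) can fail, because an intersection may become larger in the limit. The following instance of a principle of Fort \cite{Fort51} shows that such failures are exceptional.

\begin{lemma}\label{baire}
Every nonempty closed set $Z\subseteq\X^K$ has a dense subset $Z_0$ with the following property. If $A\in Z_0$, $A^m\in Z$, $A^m\to A$, and $q\in\Fix_JA$, then $d(q,\Fix_JA^m)\to0$.
\end{lemma}

\begin{proof}
For each $J$ and each $z\in\mathbb Q^n$, define $g_{J,z}(A)=\min\{1,d(z,\Fix_JA)\}$ on $Z$, where $d(z,\emptyset)=\infty$. If $A^m\to A$, every bounded sequence of points $p_m\in\Fix_JA^m$ has a cluster point in $\Fix_JA$. So $g_{J,z}$ is lower semicontinuous. A real lower semicontinuous function on a complete metric space is continuous outside a meager set. By Baire's theorem, the set $Z_0$ of points at which all these countably many functions are continuous is dense in $Z$.

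For $A$, $A^m$, and $q$ as in the statement, and any $z\in\mathbb Q^n$ with $\|z-q\|<1$, continuity of $g_{J,z}$ at $A$ gives $\limsup_md(q,\Fix_JA^m)\le2\|z-q\|$. Now let $z\to q$.
\end{proof}

Call a sequence in $\X^K$ \emph{recurrent} if each of its terms is the limit of a subsequence. Call the thread \emph{good} if, for every compact set $D$ disjoint from $C$, there exist $K$ and $K$-windows $(s_m,t_m]$ with $s_m\to\infty$ whose tuples $A^1,A^2,\dots$ satisfy:
\begin{itemize}
\item[\textbf{G1}:] The sequence $(A^m)$ is recurrent.
\item[\textbf{G2}:] The entries of $A^1$ have no common fixed point in $D$.
\end{itemize}
These conditions make no reference to an orbit.

\begin{prop}\label{recur}
If the thread is good on an event of positive probability, then every orbit converges to a point of $C$.
\end{prop}

\begin{proof}
Given an orbit, fix a good thread for which Lemma~\ref{thread} holds. Let $\epsilon>0$ and $D=\{x\in B(c,R)\mid d(x,C)\ge\epsilon\}$. Take windows that satisfy \textbf{G1} and \textbf{G2}, and let $Z$ be the closure of the set of their tuples. By \textbf{G1}, every point of $Z$ is the limit of a subsequence of $(A^m)$.

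Since $D$ is compact, the tuples with no common fixed point in $D$ form an open set. This set meets $Z$ by \textbf{G2}, so it contains some $A\in Z_0$. Pass to a subsequence along which $A^m\to A$ and $y_{s_m}$ converges, say to $q$. Lemma~\ref{baire} gives (\ref{stable}). By Lemma~\ref{trap}, $q$ is a common fixed point of the entries of $A$. Thus $q\notin D$, and so $d(q,C)<\epsilon$.

As $\epsilon$ is arbitrary, the bounded sequence $(y_t)$ has a cluster point $p\in C$. Statement 2 of Lemma~\ref{thread} now shows that $y_t\to p$, and hence $x^k\to p$.
\end{proof}

\begin{prop}\label{narrow}
If $N(\sigma)<\infty$, then statements 1 and 3 of Theorem~\ref{first} hold.
\end{prop}

\begin{proof}
There is a finite $F$ with $\sum_ku_k(F)<\infty$. By the two Borel--Cantelli lemmas, the thread almost surely takes only finitely many values, and takes each $j$ with $W_j=\infty$ infinitely often. Given an orbit, fix such a thread for which Lemma~\ref{thread} holds. For large $s$, the windows $(s,\infty]$ all have the same tuple. Choose $s_m\to\infty$ such that $y_{s_m}$ converges, say to $q$. Condition (\ref{stable}) holds trivially, and Lemma~\ref{trap} gives statement 1.

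By dominated convergence we can enlarge $F$ until $\sum_ku_k(F)\le1/4$. Consider an exact orbit with $x^0\in\bigcap_{i\in F}C_i$ and $\delta=d(x^0,C)>0$. All points computed by the algorithm stay within $\delta$ of a point of $C$ nearest to $x^0$, and hence within $2\delta$ of $x^0$. Strings that stay in $F$ do not increase the distance to $x^0$. Therefore
\[
\|x^{k+1}-x^0\|\le\|x^k-x^0\|+2\delta\,u_k(F).
\]
It follows that $d(x^k,C)\ge\delta/2$ for all $k$, which gives statement 3.
\end{proof}

For projections, statement 1 in this case can also be deduced from the Fourth Convergence Theorem of \cite{KPH18}.

\subsection{Proof of the First Convergence Theorem}\label{sec:proof}

We now assume the hypotheses of Theorem~\ref{first}, and define $C$ as in that theorem. The set $C$ is closed. By considering a countable dense subset of it, we see that almost surely $C\subseteq C_i$ for all $i$.

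The first lemma uses the second moment argument of Blum and Hanson \cite{BlHa60}.

\begin{lemma}\label{determine}
For a compact set $D$ disjoint from $C$, let
\[
\beta_K(D)=\sup_{|F|\ge K}\PP\Bigl(D\cap\bigcap_{i\in F}C_i\ne\emptyset\Bigr),
\]
where $F$ ranges over finite sets of indices. Then $\beta_K(D)\to0$ as $K\to\infty$.
\end{lemma}

\begin{proof}
Since $C_1$ is closed, each $x\in D$ is the center of a closed ball $V$ of positive radius for which $p=\PP(V\cap C_1=\emptyset)>0$. Finitely many such balls cover $D$, so it suffices to treat one of them.

Let $E_i$ be the event $V\cap C_i=\emptyset$. The indicators of $E_i$ and $E_j$ have covariance $\gamma(|i-j|)$, where $|\gamma|\le1$ and $\gamma(l)\to0$ by (\ref{mix}). For any $L$, Chebyshev's inequality bounds the probability that no $E_i$ with $i\in F$ occurs by
\[
\frac1{p^2|F|^2}\sum_{i,j\in F}\gamma(|i-j|)\le\frac1{p^2}\Bigl(\frac{2L+1}{K}+\sup_{l>L}|\gamma(l)|\Bigr).
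\]
Let $K\to\infty$, and then let $L\to\infty$.
\end{proof}

Every compact set disjoint from $C$ is contained in one of the sets
\[
D_l=\{x\in B(0,l)\mid d(x,C)\ge1/l\},\qquad l=1,2,\dots.
\]
Applying the lemma to these sets shows that $\bigcap_iC_i=C$ almost surely.

\begin{lemma}\label{return}
For $m\ge1$, let $0\le i^m_1<\dots<i^m_K$ be nonrandom integers, and put $i^m_0=0$. Suppose that each of the $K$ gaps $i^m_j-i^m_{j-1}$ either is constant or tends to infinity with $m$. Then the sequence $A^m=(P_{i^m_1},\dots,P_{i^m_K})$ is almost surely recurrent.
\end{lemma}

\begin{proof}
Cut the tuple at the gaps that tend to infinity. This gives
\[
A^m=(A_*,Y^m_1,\dots,Y^m_r),
\]
where the possibly empty part $A_*$ does not depend on $m$, and the indices in each $Y^m_l$ form a translate of a fixed pattern. If $r=0$, the sequence is constant. Otherwise, stationarity shows that the law $\mu_l$ of $Y^m_l$ does not depend on $m$. Almost surely, all the points $Y^m=(Y^m_1,\dots,Y^m_r)$ lie in
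\[
S=\operatorname{supp}\mu_1\times\dots\times\operatorname{supp}\mu_r.
\]

Let $O=O_1\times\dots\times O_r$ be a product of open sets that meets $S$. Let $E$ be the event that $Y^m\notin O$ for all $m\ge M$. For $m\ge M$, (\ref{mix}) gives
\[
0=\PP(E\cap\{Y^m\in O\})\longrightarrow\PP(E)\,\mu_1(O_1)\cdots\mu_r(O_r).
\]
Each $\mu_l(O_l)$ is positive, so $\PP(E)=0$. Now let $M$ vary, and let $O$ run through the members of a countable base that meet $S$. Almost surely, every point of $S$ is the limit of a subsequence of $(Y^m)$. In particular this is true of each $Y^m$.
\end{proof}

\subsubsection*{Completion of the Proof}
If $N(\sigma)<\infty$, the theorem follows from Proposition~\ref{narrow}. So suppose $N(\sigma)=\infty$. By the second Borel--Cantelli lemma, the thread almost surely takes infinitely many values.

Fix such a thread and an integer $K\ge2$. For each $s$, take the shortest $K$-window of the form $(s,t]$. Thin out this sequence of windows by considering the $K$ gaps in turn. If a gap takes some value infinitely often, keep only the windows in which it takes the least such value. Otherwise the gap tends to infinity, and we keep all the windows. The windows that remain are Borel functions of the thread alone, and they satisfy the hypothesis of Lemma~\ref{return}.

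Let $\mathcal G_{K,l}$ be the event that their tuples satisfy \textbf{G1}, and satisfy \textbf{G2} for $D=D_l$. This event is jointly measurable in the thread and the operators. For the fixed thread, Lemmas~\ref{determine} and \ref{return} give it probability at least $1-\beta_{K-1}(D_l)$; we use $K-1$ because one of the values may be $0$. Hence $\bigcap_l\bigcup_K\mathcal G_{K,l}$ has probability one.

By Fubini's theorem, for almost every sequence $(P_i)$ the thread is almost surely good. For each such sequence, Proposition~\ref{recur} shows that every orbit converges to a point of $C$. This gives statements 1 and 2.\qed

\section{Second Convergence Theorem}

From now on $P_i$ is the projection on $C_i$. We replace stationarity by independence. For a finite schedule $\sigma=(w^0,\dots,w^{k-1})$, write $T_\sigma=T_{k-1}\circ\dots\circ T_0$. This operator is nonexpansive.

\begin{theorem}[Second Convergence Theorem]\label{second}
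Let $C\subseteq\R^n$ be a nonempty closed convex set. Let $C_1,C_2,\dots$ be independent random closed convex sets that contain $C$. Then the following are equivalent:
\begin{enumerate}
\item $\liminf_{i\to\infty}\E\,d(x,C_i)>0$ for every $x\notin C$.
\item For every ball $B$ and every $\epsilon>0$ there is an $N_0$ such that $\E\sup_{x\in B}d(T_\sigma(x),C)\le\epsilon$ for all finite schedules $\sigma$ with $N(\sigma)\ge N_0$.
\item For every schedule of infinite breadth, almost surely every orbit converges to a point of $C$.
\end{enumerate}
\end{theorem}

For identically distributed sets, statement 1 holds automatically when $C$ is defined as in Theorem~\ref{first}.

\subsection{A Counterexample with Finite-Range Dependence}\label{sec:gadget}

Independence cannot be weakened to dependence of finite range. The reason is the following fact, which also shows why Lemma~\ref{trap} needs a condition such as (\ref{stable}). Write points of $\R^3$ as $(y,z)\in\R^2\times\R$, let $\Pi$ be the plane $z=0$, and let $e_1,e_2$ be its standard basis. We write $P_A$ for the projection on a set $A$.

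\begin{lemma}\label{gadget}
For every $\epsilon>0$ there exist a closed convex cone $A\subset\R^3$ and an integer $M$ such that $\|(P_\Pi P_A)^M(e_1)-e_2\|<\epsilon$.
\end{lemma}

\begin{proof}
Let $\psi=\pi/(2L)$, where $L\ge2$ is so large that $1-\cos^L\psi<\epsilon/2$. In $\Pi$, put $b_j=(\cos\psi)^j(\cos j\psi,\sin j\psi)$ and $a_j=(\sin j\psi,-\cos j\psi)$. Let $A_0=\{z\ge0\}$. For $1\le j\le L$, let $A_j=A_{j-1}\cap\{z\ge\delta_j\,a_j\cdot y\}$, where $\delta_j>0$ is to be chosen. Put $S_j=P_\Pi P_{A_j}$.

Alternating projections on $\{z\ge\delta_j\,a_j\cdot y\}$ and $\Pi$, started at $b_{j-1}$, converge to $b_j$. They keep $z\ge0$ and keep $y$ on the segment $[b_{j-1},b_j]$, where $a_l\cdot y\le0$ for $l<j$. So the other constraints of $A_j$ are satisfied throughout, and $S_j^m(b_{j-1})\to b_j$.

Suppose $\|S_{j-1}^M(e_1)-b_{j-1}\|<\epsilon/2$, as is true for $j=1$ and $M=0$. As $\delta_j\to0$, $P_{A_j}$ tends pointwise to $P_{A_{j-1}}$. So for small $\delta_j$ we also have $\|S_j^M(e_1)-b_{j-1}\|<\epsilon/2$. By nonexpansiveness, $\|S_j^{M'}(e_1)-b_j\|<\epsilon/2$ for large $M'$. By induction, $A=A_L$ has the required property.
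\end{proof}

Let $A^{(r)}$ and $M_r$ be given by the lemma for $\epsilon=2^{-r-2}$. Let $U_1,U_2,\dots$ be independent and uniform on $\{e_1,e_2\}$. If $U_r=U_{r+1}$, let $C_{2r-1}=C_{2r}=\R U_r$. Otherwise let $C_{2r}=\Pi$, and let $C_{2r-1}$ be $A^{(r)}$ if $U_r=e_1$, or its image under the exchange of the first two coordinates if $U_r=e_2$.

Statement 1 of the theorem holds with $C=\{0\}$, since each $C_i$ equals each of two different lines with probability $1/4$. Also $(C_j)_{j\le i}$ is independent of $(C_j)_{j\ge i+4}$. Let $x^r=(P_{2r}P_{2r-1})^{M_r}(x^{r-1})$, which is a schedule of infinite breadth. The orbit with seed $U_1$ satisfies $\|x^r-U_{r+1}\|\le1/4$ for all $r$, so it almost surely diverges.

\subsection{Useful Lemmas}

In this subsection we assume statement 1. After enlarging the ball, translating, and scaling, we may assume $0\in C$ and $B=B(0,1)$. All our operators then map $B$ into itself. The function $f(x)=d(x,C)$ is convex and 1-Lipschitz, is at most $1$ on $B$, and satisfies
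\begin{equation}\label{drop}
f(P_i(x))^2\le f(x)^2-d(x,C_i)^2.
\end{equation}
In particular, no operator of the algorithm increases $f$. For a finite schedule, put $e(\sigma)=\E\sup_Bf\circ T_\sigma$. For an index vector, put $e(\iota)=\E\sup_Bf\circ P[\iota]$.

The functions $\E\,d(\cdot,C_i)$ are 1-Lipschitz, and (\ref{drop}) gives $f(x)-f(P_i(x))\ge d(x,C_i)^2/2$ on $B$. By compactness and Jensen's inequality, for each $\epsilon>0$ there exist $i_0$ and $\gamma\in(0,\epsilon/2]$ such that
\begin{equation}\label{gain}
\E[f(x)-f(P_i(x))]\ge\gamma\qquad\text{if $i>i_0$, $x\in B$, and $f(x)\ge\epsilon/2$.}
\end{equation}
The operators are nonexpansive and $B$ has finite $\epsilon$-nets. So, to prove that $e(\sigma)\to0$ along a sequence of schedules, it suffices to prove that $f(T_\sigma(x))\to0$ in probability for each fixed $x\in B$.

\begin{lemma}\label{long}
$e(\iota)\to0$ as $|\Ix(\iota)|\to\infty$.
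\end{lemma}

\begin{proof}
Fix $x\in B$. At the first occurrence in $\iota$ of an index $i>i_0$, the point to be projected is independent of $C_i$. The value of $f$ at that point is at least $f(P[\iota](x))$. Summing (\ref{gain}) over these occurrences gives
\[
1\ge(|\Ix(\iota)|-i_0)\,\gamma\,\PP\bigl(f(P[\iota](x))\ge\epsilon\bigr).\qedhere
\]
\end{proof}

The next proof compares the algorithm with a copy from which one set has been removed. This device comes from the theory of algorithmic stability \cite{BoEl02}; it is applied to data-independent batch schedules for gradient methods in \cite{NKK23}.

\begin{lemma}\label{short}
Fix $L$, and consider finite schedules that use only index vectors with $|\Ix(\iota)|\le L$. For these schedules, $e(\sigma)\to0$ as $N(\sigma)\to\infty$.
\end{lemma}

\begin{proof}
The function $h_\iota=f-f\circ P[\iota]$ is nonnegative and 2-Lipschitz. Suppose $\iota$ contains an index $i>i_0$, and $X\in B$ is a random point determined by the sets other than $C_i$. Then
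\begin{equation}\label{fresh}
\E\,h_\iota(X)\ge\gamma\,\PP(f(X)\ge\epsilon).
\end{equation}
To see this, condition on the other sets and suppose $f(X)\ge\epsilon$. Let $Y$ be the point of the string just before the first occurrence of $i$. If $f(Y)<\epsilon/2$, then $h_\iota(X)\ge\epsilon/2\ge\gamma$. Otherwise (\ref{gain}) applies to $Y$.

Fix a seed $x\in B$, let $(x^k)$ be its exact orbit, and put $p=\PP(f(T_\sigma(x))\ge2\epsilon)$. Let $0<\eta\le\epsilon/2$. Say that $\iota$ is \emph{fresh} at iteration $k$ if it contains an index $i>i_0$ whose total weight over the earlier iterations is less than $\eta$. In that case, let $X$ be the $k$th iterate computed with $C_i$ replaced by $\R^n$. Each iteration increases the distance between the two orbits by at most twice the weight of the strings containing $i$. So $\|X-x^k\|\le2\eta$, and (\ref{fresh}) gives
\[
\E\,h_\iota(x^k)\ge\gamma p-4\eta.
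\]
Let $\varphi$ be the sum of $w^k(\iota)$ over all fresh pairs $(k,\iota)$. By convexity, $f(x^k)-f(x^{k+1})\ge\sum_\iota w^k(\iota)h_\iota(x^k)$. Summing over $k$ gives
\begin{equation}\label{phi}
1\ge\varphi\,(\gamma p-4\eta).
\end{equation}

Let $F$ consist of $1,\dots,i_0$ and all indices of total weight at least $\eta$. Every string that is not fresh stays in $F$. Each $i\in F$ with $i>i_0$ receives weight at least $\eta$ from fresh strings, so $|F|\le i_0+L\varphi/\eta$. Hence
\[
N(\sigma)\le i_0+(1+L/\eta)\,\varphi.
\]
As $N(\sigma)\to\infty$ we get $\varphi\to\infty$, and then $\limsup p\le4\eta/\gamma$ by (\ref{phi}). Since $\eta$ may be arbitrarily small, $p\to0$.
\end{proof}

\subsection{Proof of the Second Convergence Theorem}

\subsubsection*{Statement 1 implies statement 2}
Let $0<\epsilon<1$. By Lemma~\ref{long}, choose $L$ such that $e(\iota)\le\epsilon$ whenever $|\Ix(\iota)|>L$, and call such index vectors \emph{long}. By Lemma~\ref{short}, choose $N_1\ge1$ such that $e\le\epsilon$ for finite schedules of breadth at least $N_1$ that use no long index vector. We show that $e(\sigma)\le3\epsilon$ whenever
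\[
N(\sigma)\ge(2\epsilon^{-2}+1)(N_1+1).
\]

Let $\Lambda$ be the total weight of the long index vectors in $\sigma$. For every $x\in B$, the exact orbit with seed $x$ satisfies
\[
1\ge\sum_k\sum_{\iota\text{ long}}w^k(\iota)h_\iota(x^k)\ge\Lambda f(T_\sigma(x))-\sum_k\sum_{\iota\text{ long}}w^k(\iota)\sup_Bf\circ P[\iota].
\]
If $\Lambda\ge1/\epsilon$, this gives $e(\sigma)\le2\epsilon$.

Now suppose $\Lambda<1/\epsilon$. Divide $\sigma$ into consecutive pieces by taking alternately a maximal (possibly empty) run in which the long index vectors have total weight at most $\epsilon$, and a single iteration. In each such pair of pieces the long index vectors have weight more than $\epsilon$. So there are at most $2\epsilon^{-2}+1$ pieces.

Breadth is subadditive under concatenation, as one sees by taking unions of the sets $F$ in (\ref{breadth}). Hence some piece $\sigma'$ has $N(\sigma')\ge N_1+1$. A single iteration has breadth at most $1$, so $\sigma'$ is one of the runs. Replace its long index vectors by the empty one, and call the result $\sigma''$. Then $N(\sigma'')\ge N(\sigma')-\epsilon\ge N_1$. By nonexpansiveness, $\|T_{\sigma'}(x)-T_{\sigma''}(x)\|\le2\epsilon$ on $B$. The iterations before $\sigma'$ preserve $B$, and those after it do not increase $f$. Therefore
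\[
e(\sigma)\le e(\sigma')\le e(\sigma'')+2\epsilon\le3\epsilon.
\]

\subsubsection*{Statement 2 implies statement 3}
Let $N(\sigma)=\infty$. We first check that the breadths of its initial segments tend to infinity. They are nondecreasing. If they were bounded, there would be a number $M$ and sets $F_k$ with $|F_k|+\sum_{j<k}u_j(F_k)\le M$. Along a subsequence, the indicators of the $F_k$ converge pointwise to the indicator of a set $F$ with $|F|\le M$. Each iteration uses finitely many indices, so $\sum_ju_j(F)\le M$. This is a contradiction.

The same holds for each tail of $\sigma$. So, for all integers $l\ge0$ and $R\ge1$, the quantity
\[
\sup_{\|x\|\le R}d\bigl((T_k\circ\dots\circ T_l)(x),C\bigr)
\]
tends to zero in mean as $k\to\infty$. It is nonincreasing in $k$, so it also tends to zero almost surely. From iteration $l$ onward, any orbit stays within $\sum_{j\ge l}\|v^j\|$ of the exact orbit started at $x^l$. Hence, almost surely, $d(x^k,C)\to0$ for every orbit. By (\ref{fejer}), the orbit has a cluster point in $C$ and converges to it.

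\subsubsection*{Statement 3 implies statement 1}
Suppose statement 1 fails at $x\notin C$. Choose $j_0<j_1<\dots$ such that $\sum_k\E\,d(x,C_{j_k})<d(x,C)$. The schedule given by $x^{k+1}=P_{j_k}(x^k)$ has infinite breadth. Its exact orbit with seed $x$ satisfies $\sup_k\|x^k-x\|\le\sum_kd(x,C_{j_k})$. With positive probability this sum is less than $d(x,C)$, so statement 3 fails.\qed

\section{Third Convergence Theorem}

For affine subspaces the thread gives an explicit rate. Let $F_k=\bigcup_{j<k}\Ix(\iota^j)$, where the $\iota^j$ are the auxiliary random index vectors of sec.~\ref{sec:prelim}. Let $N_k$ be the breadth of $(w^0,\dots,w^{k-1})$.

\begin{theorem}[Third Convergence Theorem]\label{third}
Let $C_1,C_2,\dots$ be independent random affine subspaces that contain a fixed nonempty affine subspace $C$. Suppose that, for some $\kappa\in(0,1)$,
\[
\E\,d(x,C_i)^2\ge\kappa\,d(x,C)^2\qquad\text{for all $x$ and all $i$.}
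\]
Let $q_k=\Ew(1-\kappa)^{|F_k|}$. Then, for every schedule, each exact orbit with a nonrandom seed satisfies
\[
\E\,d(x^k,C)^2\le q_k\,d(x^0,C)^2\le e^{-\kappa N_k/2}\,d(x^0,C)^2.
\]
Moreover, for each $C$ and $\kappa$ there is an i.i.d.\ sequence satisfying the hypotheses for which $\E\,d(x^k,C)^2\ge q_k^2\,d(x^0,C)^2$ for every schedule.
\end{theorem}

Thus $q_k$ gives the worst-case rate of each individual schedule, to within a factor of two in the exponent. For a single pass, $q_k=(1-\kappa)^k$, which is the rate of Strohmer and Vershynin \cite{StVe09}.

\begin{proof}
The projections are affine, so $x^k=\Ew\bigl[(P[\iota^{k-1}]\circ\dots\circ P[\iota^0])(x^0)\bigr]$. Fix $\iota^0,\dots,\iota^{k-1}$. By (\ref{drop}) and independence, the first occurrence of each index multiplies the mean square distance to $C$ by at most $1-\kappa$. Later occurrences do not increase it. The first inequality now follows from convexity of $d(\cdot,C)^2$.

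Given $F_j$, the set $F_{j+1}$ is strictly larger with probability $u_j(F_j)$. Since $\sqrt{1-\kappa}\le1-\kappa/2$, the sequence
\[
M_k=(1-\kappa)^{|F_k|/2}\exp\Bigl(\frac\kappa2\sum_{j<k}u_j(F_j)\Bigr)
\]
is a supermartingale with $M_0=1$. As $u_j(F_k)\le u_j(F_j)$ for $j<k$, we have $N_k\le|F_k|+\sum_{j<k}u_j(F_j)$. Hence
\[
(1-\kappa)^{|F_k|}\le(1-\kappa)^{|F_k|/2}e^{-\kappa|F_k|/2}\le M_k\,e^{-\kappa N_k/2}.
\]
Taking expectations proves the second inequality.

Finally, let each $C_i$ be $C$ with probability $\kappa$ and $\R^n$ otherwise. Given the sets, $d(x^k,C)$ equals $d(x^0,C)$ times the probability that $F_k$ contains no index for which the first alternative was chosen. So $\E\,d(x^k,C)=q_k\,d(x^0,C)$, and Jensen's inequality gives the lower bound.
\end{proof}

\section{Discussion and Conclusion}

For an arbitrary countable collection of convex sets, convergence of a fair string-averaging algorithm can depend on the order and timing of its projections. We have shown that this dependence disappears for consistent problems in $\R^n$ whose sets are stationary and mixing of all orders, provided the schedule is chosen independently of the sets. Every schedule then converges almost surely. It solves the problem whenever its breadth is infinite, and for problems that no finite subcollection determines, only such schedules succeed from every seed. The conclusions hold under all summable perturbations at once, so they apply to superiorized algorithms with such perturbations.

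The counterexamples mark the limits of these results. Schedules may not depend arbitrarily on the sets, mixing may not be replaced by weak mixing, and in the absence of stationarity independence may not be replaced by finite-range dependence. In particular, our criterion does not characterize the schedules that work for every deterministic collection of sets.

Two questions remain open. We do not know whether ordinary mixing suffices in Theorem~\ref{first}; mixing of higher order is used only in Lemma~\ref{return}. Nor do we know whether a rate that is exponential in the breadth, as in Theorem~\ref{third}, holds for linearly regular convex sets that are not affine.

\end{document}
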